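\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tsum}{\sideset{}{'}\sum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{center}
{\bf\LARGE The exact price of sparsity in randomized sketching\\[3pt] for ordinary least-squares}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We study the worst-case (WC) error, prediction efficiency (PE) and residual efficiency (RE) of least-squares when an $n\times p$ problem is compressed to $r$ rows by a sketching matrix. Raskutti and Mahoney bounded these criteria by $1+O(p/r)$, $O(n/r)$ and $1+O(p/r)$ for leverage-score sampling and dense random projections. For every $s\ge2$, we determine the best leading constants attainable by a data-independent sketch with $s$ nonzero entries per column. A stack of $s$ CountSketch matrices achieves, for every design and in expectation outside an event of vanishing probability,
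\[
\mathrm{WC}\le 1+\Big(\frac{s^2(s^2+1)}{(s^2-1)^2}+o(1)\Big)\frac pr,\qquad
\mathrm{PE}\le 1+(1+o(1))\frac nr,\qquad
\mathrm{RE}\le 1+(1+o(1))\frac pr
\]
as $p/r\to0$ with $r\le n$. No logarithmic oversampling is needed. We also prove that no data-independent sketch with $s$ nonzeros per column has a smaller WC constant, whatever the positions and values of its entries. Thus, to first order, two nonzeros per column match a Gaussian projection in the statistical criteria and lose exactly a factor $20/9$ in the worst case.
\end{abstract}

\section{Introduction}

A sketching algorithm replaces a large data set by a small random summary and solves the problem of interest on the summary. Its accuracy can be judged algorithmically, on arbitrary fixed data, or statistically, under a model for the data. Raskutti and Mahoney~\cite{RM} put the two perspectives into one framework for least-squares, and suggested applying it to further sketching matrices. In this paper we apply it to very sparse matrices, which are the cheapest to use, and ask exactly how much accuracy sparsity costs from each perspective.

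\subsection{Overview of the problem}

Let $X\in\R^{n\times p}$ have rank $p$ and let $Y\in\R^n$. Given $S\in\R^{r\times n}$, the full and sketched least-squares estimators are
\[
\beta_{OLS}=X^\dagger Y,\qquad \beta_S=(SX)^\dagger SY .
\]
A random $S$ is \emph{oblivious} if its law does not depend on the data. It is \emph{$s$-sparse} if each column has at most $s$ nonzero entries. With such a sketch each observation is added to at most $s$ rows, so $(SX,SY)$ is formed in one pass, with $O(s)$ operations per nonzero entry of the data.

\subsection{Prior results}

For sub-Gaussian projections, Theorem~3 of \cite{RM} states that with probability $0.7$ the three criteria, defined in Section~\ref{sec:frame}, satisfy
\begin{equation}\label{eq:RM}
C_{WC}\le1+11\,\frac pr,\qquad C_{PE}\le44\Big(1+\frac nr\Big),\qquad C_{RE}\le1+44\,\frac pr .
\end{equation}
Theorem~1 of that paper gives nearly the same bounds for leverage-score sampling with $r\gtrsim p\log p$, and Theorem~4 treats Hadamard projections with additional logarithms. The order $n/r$ is optimal~\cite{PW}.

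Sharp constants are now known for dense sketches. Dobriban and Liu~\cite{DL} computed limits of the statistical criteria. A Gaussian sketch has mean WC error $1+p/(r-p-1)$, a formula of Bartan and Pilanci (see \cite[Theorem~2.1]{EW}). Epperly and Webber~\cite{EW} proved that random orthonormal sketches are minimax among oblivious ones. They also observed that sparse sketches follow the Gaussian formula closely in experiments, and left the theory open.

Published guarantees for sparse sketches usually rest on a lower bound for the smallest singular value of $S$ on the range of $X$. For $s=1$ this takes $r$ of order $p^2$ \cite{CW,MM,NN,NNlow}, and the guarantee for $s=2$ in \cite{Hu} also has $r$ of order $p^2$. The construction used below, due to Kane and Nelson~\cite{KN} and now called SparseStack, is a subspace injection when $r=O(p)$ and $s=O(\log p)$, by a result of Tropp (see~\cite{CEMT}). Heidary~\cite{Hei} showed that it is a subspace embedding with these parameters. Huang, Rudelson and Tikhomirov~\cite{HRT} showed that for fixed $s$ and $r/p$ the smallest singular value tends to zero, so this route is closed at constant sparsity. The sparsity needed for injectivity is studied further in~\cite{BBG}.

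\subsection{Our approach and main results}

In Section~\ref{sec:frame} we recall the criteria and describe exactly how a regularized sketched problem depends on one column of $S$. This description replaces the singular value bound.

In Section~\ref{sec:main} we state the results. Theorem~\ref{thm:up} bounds the error of SparseStack, for each $s\ge2$, by an explicit function of the leverage scores. It gives the leading constant $1$ for PE and RE, and the leading constant
\[
\kappa_s=\frac{s^2(s^2+1)}{(s^2-1)^2}
\]
for WC. In particular, \eqref{eq:RM} holds, with $11$ in place of $44$, for a sketch with two nonzeros per column as soon as $r$ is a large constant multiple of $p$. Theorem~\ref{thm:low} shows that these leading constants are optimal among all oblivious $s$-sparse sketches. Section~\ref{sec:disc} discusses what remains open, and the proofs are in the Appendix.

\subsection{Additional related work}

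Cheung, Kwok and Lau~\cite{CKL} used two nonzeros per column to preserve rank, without bounds on errors. Derezi\'nski~\cite{Der} obtained Gaussian-like guarantees from sparse sketches built from the leverage scores of the data. Several of our tools are classical. Removing one column by a Schur complement is standard in random matrix theory~\cite{BS}, and our tail bound ends with Herbst's argument~\cite{BLM}. Our lower bound uses random coordinate subspaces, as in~\cite{NNlow}, and a sparse version of Welch's inequality~\cite{Wel}.

\section{General framework and structural results}\label{sec:frame}

Throughout, $|\cdot|$ is the Euclidean norm, $\one_k$ is the $k$th coordinate vector, and $\E[Z;\cE]=\E[Z1_{\cE}]$. The columns of $U\in\R^{n\times p}$ are an orthonormal basis of the range of $X$. Its rows are $U_i^T$, and $\ell_i=|U_i|^2$ are the leverage scores.

\subsection{The statistical and algorithmic criteria}

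For $Y$ outside the range of $X$, define
\[
e=\frac{Y-X\beta_{OLS}}{|Y-X\beta_{OLS}|},\qquad
C_{WC}(S;Y)=\frac{|Y-X\beta_S|^2}{|Y-X\beta_{OLS}|^2}.
\]
Under the model $Y=X\beta+\epsilon$, with $\E\epsilon=0$ and $\E\epsilon\epsilon^T=I$, define
\[
C_{PE}(S)=\frac{\E_\epsilon|X(\beta_S-\beta)|^2}{\E_\epsilon|X(\beta_{OLS}-\beta)|^2},\qquad
C_{RE}(S)=\frac{\E_\epsilon|Y-X\beta_S|^2}{\E_\epsilon|Y-X\beta_{OLS}|^2}.
\]
Put $A=SU$, and let $e^{(1)},\dots,e^{(n-p)}$ be an orthonormal basis of the null space of $U^T$. When $\rank A=p$, Lemma~1 of \cite{RM} and its proof give
\begin{equation}\label{eq:crit}
C_{WC}=1+|A^\dagger Se|^2,\quad
C_{PE}=\frac{\|A^\dagger S\|_F^2}{p}=1+\frac1p\sum_m|A^\dagger Se^{(m)}|^2,\quad
C_{RE}=1+\frac{p\,(C_{PE}-1)}{n-p}.
\end{equation}
In the WC criterion, $Y$ is arbitrary but is fixed before $S$ is drawn. The definition in \cite{RM} takes a supremum over $Y$ for given $S$, but the proofs there treat one $Y$ at a time. This is the reading under which \eqref{eq:RM} can hold, since \eqref{eq:crit} implies $\sup_YC_{WC}(S;Y)\ge C_{PE}(S)$.

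\subsection{Structural results on a single column}

For $\lambda>0$ let
\[
M=A^TA+\lambda I,\qquad P=I-AM^{-1}A^T,\qquad \Delta=M^{-1}A^TSe .
\]
Then $\Delta$ minimizes $|Se-A\Delta|^2+\lambda|\Delta|^2$, and we write $\rho_*$ for the minimum. The next lemma is deterministic. It is proved in Appendix~\ref{app:col}.

\begin{lemma}\label{lem:col}
Fix $i$ with $\ell_i>0$, and fix all columns of $S$ except the $i$th, denoted $y$.
\begin{enumerate}
\item[(i)] There are $0\preceq Q\preceq I$ with $\tr(I-Q)\le p$, $z\in\R^r$ and $c\ge|z|^2$, not depending on $y$ or $e$, such that the quantities
\[
a=y^TQy,\quad b=z^Ty,\quad q=a+2b+c,\quad v=\frac{z+Qy}{\sqrt q},\quad w=\frac1{1+c}
\]
satisfy $b^2\le ac$, $|v|\le1$, and
\[
q=\frac1{U_i^TM^{-1}U_i}\ge\frac\lambda{\ell_i},\qquad AM^{-1}U_i=\frac v{\sqrt q},\qquad P=Q-vv^T .
\]
If $|y|\le1$, then $|v(y)-v(0)|\le3\sqrt w$.
\item[(ii)] Let $t=e_i-U_i^T\Delta$ and $\tilde t=y^T(Se-A\Delta)$. Let $t_0,\xi,\rho$ be the values of $t$, $Se-A\Delta$, $\rho_*$ at $y=0$, and put $m=\xi^Ty$. Then
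\[
t=\frac{t_0(b+c)-m}{q},\qquad \tilde t=\frac{t_0(ac-b^2)+m(b+c)}{q},\qquad m^2\le\rho q,\qquad \rho_*\le\rho+ct_0^2 .
\]
\end{enumerate}
\end{lemma}

Here $t$ is the $i$th coordinate of the residual $e-U\Delta$ on the full data. The only denominator is the scalar $q$, which is roughly $c$ plus the average of $Q_{kk}$ over the rows $k$ used by $y$. Thus it suffices to show that small diagonal entries of $Q$ are rare.

\section{Main theoretical results}\label{sec:main}

\subsection{Sparse random projection methods}

Let $s$ divide $r$, and split the $r$ rows into $s$ equal blocks. In a \emph{SparseStack} matrix each column has one nonzero entry in each block. This entry has a uniform position and equals $\pm s^{-1/2}$ with a uniform sign, all choices being independent. Put
\[
\kappa(x)=\frac{1+x}{(1-x)^2},\qquad\text{so that}\quad \kappa_s=\kappa(s^{-2}).
\]
The following theorem and corollary are proved in Appendices~\ref{app:up} and~\ref{app:cor}.

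\begin{theorem}\label{thm:up}
For every $s\ge2$ and $\eta>0$ there is $C=C(s,\eta)$ with the following property. Let $X\in\R^{n\times p}$ have rank $p$, and let $S$ be a SparseStack matrix with $r\ge Cp$. There is an event $\cE$, not depending on $Y$, such that $\PP(\cE)\ge1-\eta$, $\rank(SX)=p$ on $\cE$, and for every $Y$ outside the range of $X$,
\[
\E\big[C_{WC}(S;Y)-1;\ \cE\big]\le\frac1r\sum_{i,j=1}^ne_i^2\,\ell_j\,\kappa\Big(\frac{\ell_i\ell_j}{s^2}\Big)+\eta\,\frac pr .
\]
\end{theorem}

\begin{corollary}\label{cor}
If $C(s,\eta)p\le r\le n$, the event $\cE$ can be chosen so that
\[
\E[C_{WC}-1;\cE]\le(\kappa_s+\eta)\frac pr,\quad
\E[C_{PE}-1;\cE]\le(1+\eta)\frac{n-p}r,\quad
\E[C_{RE}-1;\cE]\le(1+\eta)\frac pr .
\]
In particular, if $C(s)p\le r\le n$, then for each $(X,Y)$, with probability at least $0.7$, $\rank(SX)=p$ and
\[
C_{WC}\le1+11\,\frac pr,\qquad C_{PE}\le1+11\,\frac nr,\qquad C_{RE}\le1+11\,\frac pr .
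\]
\end{corollary}

There is no assumption on the design, and $r$ does not grow with $\log p$ or $\log n$. Some exceptional event is unavoidable, because two columns of $S$ coincide with positive probability. The constant exceeds the Gaussian value $1$ only when the residual sits on observations of large leverage. An adversary can arrange this, whereas homoscedastic noise is spread over all $n$ observations. The values
\[
\kappa_2=20/9,\qquad \kappa_3\approx1.41,\qquad \kappa_4\approx1.21,\qquad \kappa_8\approx1.05
\]
are consistent with the nearly Gaussian behavior reported for $s=8$ in~\cite{EW}.

\subsection{Lower bounds}

Our second theorem is proved in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
(a) Fix $s\ge2$ and $\eta>0$. Let $p\to\infty$ with $r/p\to\infty$, $r\le p^{4/3}$ and $n/p^2\to\infty$. For any oblivious $s$-sparse sketches $S$ there are inputs $(X,Y)$ such that, with probability tending to one,
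\[
\rank(SX)<p\qquad\text{or}\qquad C_{WC}(S;Y)\ge1+(\kappa_s-\eta)\frac pr .
\]
(b) For any $p\le r\le n$ and any oblivious $S$ there is an $X$ such that $\E[C_{PE};\cE]\ge\PP(\cE)^2\,n/r$ for every event $\cE$ on which $\rank(SX)=p$.
\end{theorem}

Part (a) allows arbitrary real entries, unequal column norms and any dependence among the entries of $S$. Together with Corollary~\ref{cor}, it shows that in this range $(\kappa_s+o(1))p/\varepsilon$ rows are necessary and sufficient for mean relative excess error $\varepsilon\to0$. So no fixed sparsity reproduces the Gaussian constant on all inputs. Part (b) is an elementary variant of the bounds in \cite{PW,EW}. With \eqref{eq:crit}, it shows that the constant $1$ for PE and RE is optimal when $r/n\to0$. Finally, $s=1$ must be excluded: by the birthday argument of \cite{NNlow}, rank can then be lost unless $r\gtrsim p^2$.

\section{Discussion and conclusion}\label{sec:disc}

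Sparsity separates the two perspectives of \cite{RM} at the level of leading constants. It is free for the statistical criteria once $s\ge2$, and it costs exactly $\kappa_s$ for the algorithmic one. SparseStack is optimal for both.

Our results are first order in $p/r$, and we have not optimized $C(s,\eta)$. The exact worst-case error at a fixed ratio $r/p$ is not determined here. The lower bound concerns the estimator $\beta_S$, and it would be interesting to know what other estimators can extract from the same sketch.

\appendix
\section{Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:col}}\label{app:col}

Identify $\R^r$ with the first $r$ coordinates of $\R^{r+p}$. Let $\bar A$ be $A$ stacked on $\sqrt\lambda I$, and let $\bar A_0,S_0$ be the values of $\bar A,S$ at $y=0$. Then $\bar A=\bar A_0+yU_i^T$, so the subspace $\mathcal V=\bar A(U_i^\perp)$ does not depend on $y$. Let $\bar Q$ project onto $\mathcal V^\perp$, and put $\bar z=\bar Q\bar A_0U_i/\ell_i$. Let $Q$ and $z$ be the restrictions of $\bar Q$ and $\bar z$ to the first $r$ coordinates, and let $c=|\bar z|^2$. Then $q=|\bar z+\bar Qy|^2$ and $b^2\le ac$.

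The range of $\bar A$ is the orthogonal sum of $\mathcal V$ and the line through $\bar z+\bar Qy$. The projection onto its complement has leading block $P$, so $P=Q-vv^T$. The vector $\bar AM^{-1}U_i$ lies in this range and has inner product $U_i^Tx$ with $\bar Ax$. It therefore equals $(\bar z+\bar Qy)/q$, and its squared norm is $U_i^TM^{-1}U_i=1/q$. Finally, $v$ is a restriction of the normalization of $\bar z+\bar Qy$. Hence $|v|\le1$, and $|v(y)-v(0)|\le\min(2,2/\sqrt c)\le3\sqrt w$ when $|y|\le1$.

For (ii), let $\bar\xi$ be the optimal residual $S_0e-\bar A_0\Delta$ at $y=0$. It is orthogonal to $\mathcal V$ and to $\bar z$, and $|\bar\xi|^2=\rho$. For general $y$, fix $t$ and minimize over the component of $\Delta$ in $U_i^\perp$. The resulting residual is
\[
\bar\xi-t_0\bar z+t(\bar z+\bar Qy).
\]
Minimizing over $t$ gives the formula for $t$, and the inner product with $y$ gives $\tilde t$. The choice $t=0$ gives $\rho_*\le\rho+ct_0^2$. Also $m=\bar\xi^T(\bar z+\bar Qy)$, so $m^2\le\rho q$. \qed

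\subsection{Conventions}

Until Appendix~\ref{app:low}, $S$ is a SparseStack matrix. Averaging over signs and then positions gives, for fixed $x,x'\in\R^n$,
\begin{equation}\label{eq:mom}
\E\big(x^TS^TSx'-x^Tx'\big)^2\le\frac{|x|^2|x'|^2+(x^Tx')^2}{r}.
\end{equation}
Put $\gamma=p/r$ and fix $\delta\in(0,1/8]$. The symbols $o(\cdot)$, $o_P(\cdot)$ and $O_P(\cdot)$ refer to $\gamma\to0$ with $s,\delta$ fixed, uniformly in everything else. Constants in $\lesssim$, $O(\cdot)$ and $C$ depend only on $s$. Those in $\lesssim_\delta$ and $C_\delta$ may also depend on $\delta$.

In the rest of Appendix~\ref{app:aux} we assume $p>\gamma^{-1/2}$, and we allow $U$ to have $p$ or $p-1$ columns. We set
\begin{equation}\label{eq:par}
\lambda=\gamma^{-1/8}p^{-1/2},\quad \tau=r^{-1/4},\qquad\text{so that}\qquad
p^{-1/2}\le\lambda\le\gamma^{1/8},\quad \frac1{r\lambda^2}=\frac{\tau^4}{\lambda^2}=o(\gamma).
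\end{equation}
Columns with $\ell_i=0$ do not affect $A$. We set $w_i=0$ for them and omit them from sums of the quantities in Lemma~\ref{lem:col}. The index $i$ is usually suppressed.

We write $\E_y$ for expectation over column $i$, and $k_1,\dots,k_s$ for the rows it uses. Note that $|y|=1$ and $\E_yyy^T=I/r$. Thus $\E_y(1-a)\le\gamma$ and $\E_yb^2\le c/r$. We also have $q\ge\lambda$ and $c\ge\lambda/\ell_i$, and $b^2\le ac$ gives
\[
(a+b)^2\le aq,\qquad (b+c)^2+(ac-b^2)=cq,\qquad |\sqrt q-\sqrt c|\le1,\qquad wq\le2 .
\]

\subsection{Leverage scores of the sketched matrix}

Let $\varphi(x)=(x+\tau)^{-2}$ and $\Phi(Q)=r^{-1}\sum_k\varphi(Q_{kk})\ge1/4$. Let $W=\sum_iw_i\le p/\lambda$.

\begin{lemma}\label{lem:lev}
(a) For fixed $f\in\R^r$, $\E_y[(f^Ty)^2\varphi(q)]\lesssim\Phi(Q)|f|^2/r$.
(b) $\E W\le(1+o(1))p$.
(c) There is $\omega=o(1)$ with $\PP(\Phi(P)>1+\omega)\le\exp(-r^{1/16})$.
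\end{lemma}

\begin{proof}
\emph{Step 1: one entry.} Let $y=y'+\sigma\one_k$, where $y'$ is any fixed vector, $\sigma=\pm s^{-1/2}$, and $k$ is uniform in one block. Put $c'=q(y')$ and $z'=z+Qy'$. Then $|z'|^2\le c'$ and
\begin{equation}\label{eq:entry}
q=c'+2\sigma z'_k+\frac{Q_{kk}}s,\qquad (z+Qy)_k=z_k'+\sigma Q_{kk},\qquad P_{kk}=\frac{Q_{kk}c'-(z_k')^2}{q}.
\end{equation}
Call row $k$ \emph{aligned} if $(z_k')^2>Q_{kk}c'/4$. For the other rows, $q\asymp c'+Q_{kk}$ and $P_{kk}\gtrsim\min(Q_{kk},c')$. The sum of $Q_{kk}$ over aligned rows is at most $4$. Since $\tau^{-2}\le4\varphi(x)+x\tau^{-3}$ for $x\ge0$,
\begin{equation}\label{eq:aligned}
\sum_{k\text{ aligned}}\tau^{-2}\Big(1+\frac{Q_{kk}}\lambda\Big)\lesssim r\Phi(Q)+\tau^{-3}+\frac{\tau^{-2}}\lambda\lesssim r\Phi(Q).
\end{equation}
Using $\varphi(q)\le\tau^{-2}$ on aligned rows and $\varphi(q)\lesssim\varphi(Q_{kk})$ on the others, we obtain
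\begin{equation}\label{eq:one}
\E_{k,\sigma}\,\varphi\big(q(y'+\sigma\one_k)\big)\lesssim\Phi(Q).
\end{equation}
For (a), use $(f^Ty)^2\le\sum_jf_{k_j}^2$, and in term $j$ apply \eqref{eq:one} to an entry other than the $j$th.

\emph{Step 2: a first trace identity.} Let $g=y^TAM^{-1}U_i=(a+b)/q$. Then $\sum_ig_i=\tr(I-P)\le p$ and $|g|\le\sqrt{a/q}$. The event $|b|\le c/4$ is invariant under $y\mapsto-y$. On it, $q\ge a+c/2$, so $|g|\le\sqrt{2w}$, and
\[
\frac{g(y)+g(-y)}2=\frac12+\frac{a^2-c^2}{2((a+c)^2-4b^2)}=\frac a{a+c}+O(b^2/c^2)\ge aw-O(b^2/c^2).
\]
The complementary event has probability at most $16/(rc)$, and there $|g|\le\lambda^{-1/2}$. Since $1/c\le2w/\lambda$, \eqref{eq:par} gives
\begin{equation}\label{eq:g}
\E_yg\ge(1-o(1))w,\qquad \E_y|g|\lesssim\sqrt w .
\end{equation}
Summing over $i$ proves (b).

\emph{Step 3: a second trace identity.} Let $\Gamma=\sum_ky_k(z+Qy)_k\varphi(P_{kk})/q$. By Lemma~\ref{lem:col}, $\sum_i\Gamma_i=\sum_k(1-P_{kk})\varphi(P_{kk})$. We claim that
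\begin{equation}\label{eq:Gamma}
\E_y\Gamma\lesssim w\Phi(Q),\qquad \E_y|\Gamma|\lesssim\sqrt w\,\Phi(Q).
\end{equation}
It suffices to treat one of the $s$ nonzero terms of $\Gamma$, in the notation of Step~1.

Suppose $c<25$, so that $w\asymp1$. Since $v_k^2\le Q_{kk}$, the term is at most $\sqrt{Q_{kk}/q}\,\varphi(P_{kk})$ in absolute value. Aligned rows are covered by \eqref{eq:aligned}. On the others the term is $O(\varphi(Q_{kk})+\varphi(c'))$. Because $s\ge2$, the vector $y'$ still has a random entry, and \eqref{eq:one} gives $\E\varphi(c')\lesssim\Phi(Q)$.

Suppose $c\ge25$, so that $c'\ge16$ and $c'\asymp c$. Put $\pi_k=Q_{kk}-(z_k')^2/c'$ and $x=c'/q$. Then $x\in[1/2,2]$ and $|x-1|\lesssim c^{-1/2}$. The term equals
\[
\frac{\sigma z_k'+Q_{kk}/s}{c'}\,x\,\varphi(x\pi_k)=\frac{\sigma z_k'\varphi(\pi_k)}{c'}+O\big(w\varphi(\pi_k)\big).
\]
The first summand has mean zero over $\sigma$ and is $O(\sqrt w\,\varphi(\pi_k))$. Since $|\varphi'|\le2r\tau$ and $\sum_k(Q_{kk}-\pi_k)\le1$, we have $r^{-1}\sum_k\varphi(\pi_k)\le\Phi(Q)+2\tau$. This proves \eqref{eq:Gamma}.

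\emph{Step 4: the tail bound.} Write $\Phi=\Phi(P)$ and $\Psi=\exp(L\Phi)$, where $0\le L\le r^{1/8}$. Let $\Phi_0\ge\Phi(Q)$ and $\Psi_0$ be their values at $y=0$. The bound on $\varphi'$ gives $|\Phi-\Phi_0|\le4\tau|v(y)-v(0)|\lesssim\tau\sqrt w$. So $\Phi/\Phi_0$ and $\Psi/\Psi_0$ are $1+o(\sqrt w)$, and \eqref{eq:g} and \eqref{eq:Gamma} yield
\[
\E_y[\Psi\Gamma]\lesssim w\Psi_0\Phi_0\lesssim\E_y[\Psi\Phi g].
\]
On $[0,1]$ we have $\varphi(x)-1\le2(1-x)\varphi(x)$. Summing over $i$ and using both trace identities, we get $\E[\Psi(\Phi-1)]\lesssim\gamma\,\E[\Psi\Phi]$. Thus $\frac d{dL}\log\E\exp(L\Phi)\le1+C\gamma$. Integrate up to $L=r^{1/8}$ and apply Markov's inequality. This gives (c) with $\omega=C\gamma+r^{-1/16}$.
\end{proof}

\subsection{The contribution of one column}

Call column $i$ \emph{tame} if $c\ge25$ or $\Phi(Q)\le1+\omega$. This depends only on the other columns. Call it \emph{regular} on the event
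\[
\cR=\{q\ge\delta(\bar q+\tau)\},\qquad\text{where}\quad \bar q=c+\frac1s\sum_jQ_{k_jk_j}.
\]
Neither notion involves $e$. Put $\theta=wct_0$ and $u_k=(1-w(1-Q_{kk})/s)^{-1}\in[1,2]$, and define
\[
T=\frac wr\sum_ku_k^2\Big(\frac{\theta^2(1-Q_{kk})^2}s+\xi_k^2\Big),\qquad
V=\gamma(\theta^2+e_i^2)+\frac{w\rho}r,\qquad
Z=\frac{w^2}r\sum_k\xi_k^2|z_k| .
\]
Then $T,Z\lesssim V$. Also $|\theta|\le|t_0|\le2|\theta|/\lambda$, so $t_0^2/r=o(V)$.

\begin{lemma}\label{lem:local}
For a tame column, $\PP_y(\cR^c)\lesssim w/r$, $\ \E_y[(t-\theta)^2;\cR]\lesssim_\delta V$, and
\begin{equation}\label{eq:local}
\E_y\big[(t-e_i)^21_{\cR}-(t-e_i)(\tilde t-e_i)\big]\le T+(C\sqrt\delta+o(1))V+C_\delta\sqrt{VZ}+o(1)(\theta-e_i)^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: moment bounds.} Put $u=1/(wq)\ge1/2$ and $a^\circ=a-s^{-1}\sum_jQ_{k_jk_j}$, so that $|a^\circ|\le\sum_{j\ne l}|Q_{k_jk_l}|$. Let $\varphi_l=\varphi(Q_{k_lk_l})$ if $c<25$, and $\varphi_l=1$ otherwise. Since $\varphi\ge1-o(1)$ on $[0,1]$, tameness gives $\E_y|\varphi_l-1|=o(1)$. For $j\ne l$ and fixed $f$, independence gives
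\begin{equation}\label{eq:ind}
\E_y[f_{k_j}^2\varphi_l]\lesssim|f|^2/r,\qquad \E_y[Q_{k_jk_l}^2\varphi_l]\lesssim1/r .
\end{equation}
If $c\ge25$, then $q\ge16c/25$, so $\cR$ holds and $u\lesssim1$. If $c<25$, then $\varphi(\bar q)\lesssim\varphi_l$ for every $l$. In both cases $u^2\lesssim_\delta\varphi_l$ on $\cR$ for every $l$. Hence
\begin{equation}\label{eq:u}
\E_y[u^2(f^Ty)^2;\cR]\lesssim_\delta\frac{|f|^2}r,\qquad
\E_y[(ua^\circ)^2;\cR]\lesssim_\delta\frac1r,\qquad
\E_y[u^2(1-a);\cR]\lesssim_\delta\gamma .
\end{equation}
The third bound follows from the first by diagonalizing $I-Q$.

To bound $\PP_y(\cR^c)$, let $c<25$. The event $\bar q<\tau$ forces $\varphi_1,\varphi_2\gtrsim\tau^{-2}$, so it has probability $O(\tau^4)=O(1/r)$. If $\bar q\ge\tau$ and $\cR$ fails, then $(q-\bar q)^2\varphi(\bar q)\ge1/16$. Since $q-\bar q=2b+a^\circ$, this has probability $O(1/r)$ by \eqref{eq:ind}.

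\emph{Step 2: the main term.} Let $N_j=\theta(1-Q_{k_jk_j})/s-y_{k_j}\xi_{k_j}$ and $N=\sum_jN_j$. Then $N-\theta a^\circ=\theta(1-a)-m$ and $u-1=wu(1-a-2b)$. Lemma~\ref{lem:col}(ii) gives
\begin{equation}\label{eq:exp}
\frac{t-\theta}w=u\{N-\theta a^\circ+(t_0-2\theta)b\},\qquad
t-\tilde t=u\{N-\theta a^\circ+wt_0b(1+b)-wbm\}.
\end{equation}
We compare both with $N_*=\sum_ju_{k_j}N_j$, in the seminorm $\|H\|^2=w\,\E_y[H^2;\cR]$. By \eqref{eq:u} and $w|1+b|\lesssim1$, the terms $u\theta a^\circ$, $u(t_0-2\theta)b$ and $uwt_0b(1+b)$ have squared seminorm $\lesssim_\delta t_0^2/r=o(V)$.

For the other terms, let $D_j=\sum_{l\ne j}\big((1-Q_{k_lk_l})^{1/2}+w|z_{k_l}|\big)$. This variable is bounded, is independent of $k_j$, and has mean $o(1)$. So $\E_y[\varphi_lD_j]=o(1)$. Since $0\preceq I-Q\preceq I$, we have $|Q_{kk'}|\le(1-Q_{kk})^{1/2}$ for $k\ne k'$, and therefore
\[
|u^{-1}-u_{k_j}^{-1}|+w|b|\lesssim w|z_{k_j}|+D_j\lesssim1 .
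\]
Let $f_k=|\theta|(1-Q_{kk})+|\xi_k|$, so that $|N_j|\le f_{k_j}$ and $w|f|^2/r\lesssim V$. For any $l\ne j$,
\[
\|(u-u_{k_j})N_j\|^2+\|uwb\,\xi_{k_j}\|^2\lesssim_\delta w\,\E_y\big[f_{k_j}^2\varphi_l\,(w|z_{k_j}|+D_j)\big]\lesssim Z+\theta^2\frac{\sqrt p}r+o(V).
\]
Thus both expressions in \eqref{eq:exp} are within squared distance $C_\delta Z+o(V)$ of $N_*$.

The summands of $N_*$ are independent with means $O(\gamma|\theta|)$. So $\|N_*\|^2\le T+O(\gamma^2\theta^2)\lesssim V$. This gives the bound on $\E_y[(t-\theta)^2;\cR]$ and, by Cauchy--Schwarz,
\begin{equation}\label{eq:p1}
\E_y[(t-\theta)(t-\tilde t);\cR]\le T+o(V)+C_\delta\sqrt{VZ}.
\end{equation}

\emph{Step 3: the mean of $t-\tilde t$.} The second identity in \eqref{eq:exp} can be written as
\[
t-\tilde t=-m-wu(1-a-b)m+u\theta(1-a)+uwt_0b(1+b).
\]
Since $\E_ym=0$, we have $|\E_y[m;\cR]|\le(\rho\,\PP_y(\cR^c)/r)^{1/2}=o(\sqrt V)$. Next, $\E_y(1-a-b)^2\lesssim\gamma/w$. By \eqref{eq:u}, the other three terms contribute at most $C_\delta$ times $\sqrt{\gamma w\rho/r}$, $\gamma|\theta|$ and $|t_0|/\sqrt r$. Each of these is $o(\sqrt V)$. Hence
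\begin{equation}\label{eq:p2}
(\theta-e_i)\,\E_y[t-\tilde t;\cR]\le o(1)\big(V+(\theta-e_i)^2\big).
\end{equation}

\emph{Step 4: the irregular event.} On $\cR^c$ we have $c<25$ and $q<27\delta$. Lemma~\ref{lem:col}(ii) gives $|t|\lesssim|\theta|/\lambda+|m|/q$ and $|\tilde t|\lesssim|\theta|+|m|\sqrt{c/q}$. Therefore
\[
|t-e_i|\,|\tilde t-e_i|\lesssim\frac{\theta^2+e_i^2}{\lambda^2}+\frac{m^2}q\Big(1+\sqrt{\frac cq}\Big).
\]
The first term contributes $o(V)$, by Step~1 and \eqref{eq:par}. For the second we use Lemma~\ref{lem:lev}(a) and $1/q\le2(q+\tau^2/\lambda)\varphi(q)$. Where $q\ge\delta c$, the term is $\lesssim(\sqrt\delta+o(1))m^2\varphi(q)$. Where $q<\delta c$, we have $|b|\ge c/4$, and $m^2\le\rho q$ bounds the term by $2\sqrt\delta\rho c/q\lesssim\sqrt\delta\rho\,b^2\varphi(q)/c$. Both bounds have mean $\lesssim(\sqrt\delta+o(1))\rho/r$. So
\begin{equation}\label{eq:p3}
\E_y\big[|t-e_i|\,|\tilde t-e_i|;\cR^c\big]\le(C\sqrt\delta+o(1))V.
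\end{equation}
On $\cR$, the integrand in \eqref{eq:local} is $(t-e_i)(t-\tilde t)$. Adding \eqref{eq:p1}--\eqref{eq:p3} completes the proof.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}

Put $F=Se$. By \eqref{eq:mom},
\[
\E(|F|^2-1)^2\le2/r,\qquad \E|A^TF|^2\le\gamma,\qquad \E\|A^TA-I\|_F^2\le2p\gamma .
\]
If $p\le\gamma^{-1/2}$, take $\cE=\{\|A^TA-I\|_F\le\gamma^{1/8}\}$. This event has probability $1-o(1)$, and on it $|A^\dagger F|^2\le(1+o(1))|A^TF|^2$. The theorem follows because $\kappa\ge1$. From now on, $p>\gamma^{-1/2}$.

\emph{Step 1: a bound of the right order.} The relations $A^T(F-A\Delta)=\lambda\Delta$ and $U^Te=0$ give
\[
\sum_i(t_i-e_i)(\tilde t_i-e_i)=-\lambda|\Delta|^2\le0 .
\]
Columns that are not tame contribute negligibly to this sum. Indeed, they exist only if $\Phi(P)>1+\omega$. They have $\ell_i>\lambda/25$, so there are at most $25p/\lambda$ of them. Also $|t_i-e_i|\le|F|/\sqrt\lambda$ and $|\tilde t_i|\le|F|$. By Lemma~\ref{lem:lev}(c) and Cauchy--Schwarz, their expected absolute contribution is $o(\gamma)$.

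Let $\sum'$ run over the tame columns, and put
\[
\mathcal D=\E\tsum_i(t_i-e_i)^21_{\cR_i},\qquad \Theta=\E\tsum_i(\theta_i-e_i)^2,\qquad \bar V=\E\tsum_iV_i .
\]
Define $\bar T$ and $\bar Z$ in the same way as $\bar V$. Summing \eqref{eq:local} gives
\begin{equation}\label{eq:master}
\mathcal D\le\bar T+(C\sqrt\delta+o(1))\bar V+C_\delta(\bar V\bar Z)^{1/2}+o(\Theta)+o(\gamma).
\end{equation}
Since $W\le p/\lambda$, we have $\E\big[W\,\big||F|^2-1\big|\big]=o(p)$. Together with $\rho_i\le(|F|+1)^2$ and Lemma~\ref{lem:lev}(b), this yields $\E\sum_iw_i\rho_i\lesssim p$. Hence $\bar V\lesssim\gamma(1+\Theta)$.

The first two assertions of Lemma~\ref{lem:local} give $\Theta\lesssim\mathcal D+C_\delta\bar V$. Insert \eqref{eq:master}, use $\bar T,\bar Z\lesssim\bar V$, and absorb the terms that are $o(\Theta)$. We obtain
\begin{equation}\label{eq:crude}
\Theta+\mathcal D\lesssim_\delta\gamma,\qquad \bar V\lesssim\gamma .
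\end{equation}
Let $\mathcal G$ be the event that all columns with $\ell_i>0$ are tame and regular. Lemmas~\ref{lem:lev} and~\ref{lem:local} give $\PP(\mathcal G^c)\lesssim\gamma$. Moreover $\E[|\Delta|^2;\mathcal G]\le\mathcal D$. In particular, $|\Delta|=O_P(\sqrt\gamma)$.

\emph{Step 2: removing the regularization.} Fix a unit vector $x\in\R^p$. Apply Step~1, with the same $\lambda$, to the subspace $U(x^\perp)$ and the residual $Ux$. It shows that the minimizer $\Delta_x\perp x$ of $(x-\Delta_x)^TM(x-\Delta_x)$ has norm $O_P(\sqrt\gamma)$. The optimality condition is $M(x-\Delta_x)=\alpha x$, where by \eqref{eq:mom}
\[
\alpha=1+\lambda+x^T(A^TA-I)(x-\Delta_x)=1+\lambda+O_P(\sqrt\gamma).
\]
So the matrix $B=(1+\lambda)M^{-1}-I$ satisfies
\begin{equation}\label{eq:iso}
|Bx|=O_P(\sqrt\gamma)\quad\text{for each fixed unit vector }x,\text{ uniformly in }x.
\end{equation}

Now draw $x$ uniformly from $\{\pm p^{-1/2}\}^p$, independently of $S$. Given $B$, the variable $|Bx|^2$ has mean $\|B\|_F^2/p$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $1/12$. Thus \eqref{eq:iso} implies $\|B\|_F^2\le2p\sqrt\gamma$ with probability $1-o(1)$. Let $\cE$ be the intersection of this event with $\mathcal G$. It does not depend on $e$.

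On $\cE$, every eigenvalue $\mu$ of $A^TA$ satisfies $|1-\mu|/(\mu+\lambda)\le\sqrt2\,\gamma^{1/8}/\lambda$. Treating $\mu\le1/2$ and $\mu>1/2$ separately, we get $\lambda/(\mu+\lambda)\le3\gamma^{1/8}$. Hence $\rank A=p$ and $|A^\dagger F|\le(1+o(1))|\Delta|$ on $\cE$, so that
\begin{equation}\label{eq:unreg}
\E[C_{WC}-1;\cE]\le(1+o(1))\mathcal D .
\end{equation}

\emph{Step 3: the leverage of a typical occupied row.} By \eqref{eq:iso}, $1/q_i=\ell_i(1+o_P(1))$. Also $wq=1-w(1-a-2b)=1+o_P(1)$. So $w_i=\ell_i(1+o_P(1))$, which gives $\sum_i\E(\ell_i-w_i)_+=o(p)$. With Lemma~\ref{lem:lev}(b),
\begin{equation}\label{eq:wl}
\max_i\E|w_i-\ell_i|=o(1),\qquad \E\Big[(1+|F|^2)\sum_i|w_i-\ell_i|\Big]=o(p).
\end{equation}
The factor $|F|^2$ is handled as in Step~1, since the sum is at most $2p/\lambda$.

Let $h_k=1-P_{kk}$. We claim that for fixed unit $x\in\R^n$, and $\psi:[0,1]\to\R$ with supremum and Lipschitz norms $O(1)$,
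\begin{equation}\label{eq:law}
\E\sum_k(Sx)_k^2\,\psi(h_k)=\sum_ix_i^2\,\psi(\ell_i/s)+o(1).
\end{equation}
With $y$ the $i$th column and $f=Sx-x_iy$, the left side is
\[
\sum_i\E\sum_k\big(x_i^2y_k^2+x_iy_kf_k\big)\psi(h_k).
\]
At $k=k_j$, the quantities $1-Q_{kk}$, $(Qy)_k-y_k$ and $\sqrt w\,z_k$ are $o_P(1)$. So $h_k=1-Q_{kk}+v_k^2=\ell_i/s+o_P(1)$. If $\ell_i=0$, the same holds because $P$ is independent of $y$ and $\sum_kh_k\le p$. The terms $x_i^2y_k^2$ therefore give the right side of \eqref{eq:law}.

The cross terms vanish when $\ell_i=0$. Otherwise, by \eqref{eq:entry} and $0\le P_{kk}\le1$, flipping the sign of $y_k$ changes $h_k$ by $O(|z_k'|/c')$. Averaging over this sign and over $k$ bounds the conditional mean by $C|x_i||f|/(r\sqrt{c'})$. Since $c'\ge\lambda/\ell_i$ and $\E|f|\le1$, the cross terms total $O(\sqrt{p/\lambda}/r)=o(1)$. This proves \eqref{eq:law}.

\emph{Step 4: the constant.} Put $\chi(w,h)=w(1-wh/s)^{-2}$ and $x_{ij}=\ell_i\ell_j/s^2$. Then $T=T'+T''$, where
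\[
T'=\frac{\theta^2}{rs}\sum_k(1-Q_{kk})^2\chi(w,1-Q_{kk}),\qquad T''=\frac1r\sum_k\xi_k^2\,\chi(w,1-Q_{kk}).
\]

The sum over $k$ in $T'$ is $O(p)$, is $O(p)$-Lipschitz in $w$, and changes by $O(1)$ when $Q$ is replaced by $P$. By \eqref{eq:crude} and \eqref{eq:wl}, we may thus replace $(\theta_i,w_i,Q)$ by $(e_i,\ell_i,P)$ at a total expected cost $o(\gamma)$. Next, each eigenvalue $\mu$ of $A^TA$ satisfies $|\mu/(\mu+\lambda)-\mu|\le|1-\mu|+\lambda$. So $I-P-AA^T$ has expected trace norm $o(p)$, and we may replace one factor $h_k$ by $(AA^T)_{kk}$. Applying \eqref{eq:law} to the $p$ columns of $U$, with $\psi(h)=h\chi(\ell_i,h)/s$, gives
\begin{equation}\label{eq:T1}
\E\tsum_iT_i'\le\frac1r\sum_{i,j}e_i^2\ell_j\frac{x_{ij}}{(1-x_{ij})^2}+o(\gamma).
\end{equation}

For $T''$ and $Z$ we first show that
\begin{equation}\label{eq:xi}
\E\tsum_iw|\xi-F|^2=o(p),\qquad \E\tsum_iw\sum_k\xi_k^2|v_k|=o(p).
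\end{equation}
We have $|S_0e-F|=|e_i|$. By Pythagoras' theorem and Lemma~\ref{lem:col}(ii),
\[
|\xi-S_0e|^2\le|S_0e|^2-\rho\le(|F|^2-\rho_*)+2|F||e_i|+e_i^2+ct_0^2 .
\]
Multiply by $w$ and sum over tame columns. The quantity $|F|^2-\rho_*=\Delta^TA^TF$ lies in $[0,|F|^2]$ and is $o_P(1)$, so it contributes $o(p)$ by \eqref{eq:wl}. The next two terms contribute at most $\E(2|F|\sqrt W+1)=o(p)$. Since $wct_0^2\le2\theta^2/\lambda$, the last contributes $O(1/\lambda)=o(p)$. This proves the first part of \eqref{eq:xi}.

It follows by Cauchy--Schwarz that $\xi_k^2$ may be replaced by $F_k^2$ in the second part, and in $T''$. For each $k$,
\[
\sum_iwv_k^2\le2\sum_i(AM^{-1}U_i)_k^2=2(AM^{-2}A^T)_{kk}\le2/\lambda .
\]
So $\sum_iw\sum_kF_k^2|v_k|\le|F|^2\sqrt{2W/\lambda}$, which has mean $o(p)$. This proves the second part.

Now $z=\sqrt q\,v-Qy$ gives $w|z_k|\lesssim\E_y|v_k|+r^{-1/2}$, so $\bar Z=o(\gamma)$ by \eqref{eq:xi}. The function $\chi$ is $O(w)$, is $O(1)$-Lipschitz in $w$, and is $O(w)$-Lipschitz in $h$. By \eqref{eq:xi} and \eqref{eq:wl}, we may replace in $T''$, in this order, $Q$ by $P$, $\xi$ by $F$, and $w_i$ by $\ell_i$. Then \eqref{eq:law}, with $x=e$ and $\psi=\chi(\ell_i,\cdot)/\ell_i$, gives
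\begin{equation}\label{eq:T2}
\E\tsum_iT_i''\le\frac1r\sum_{i,j}\frac{\ell_ie_j^2}{(1-x_{ij})^2}+o(\gamma).
\end{equation}
Exchange $i$ and $j$ in \eqref{eq:T2} and add \eqref{eq:T1}. By \eqref{eq:master}, \eqref{eq:crude} and \eqref{eq:unreg},
\[
\E[C_{WC}-1;\cE]\le\frac1r\sum_{i,j}e_i^2\ell_j\kappa(x_{ij})+(C\sqrt\delta+o(1))\gamma .
\]
Choose $\delta$ with $C\sqrt\delta\le\eta/2$, and then take $\gamma$ small. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

By monotonicity and convexity, $\kappa(x_{ij})\le1+(\kappa_s-1)\ell_i\le\kappa_s$. This gives the WC bound. Next, sum Theorem~\ref{thm:up} over the vectors $e^{(m)}$ in \eqref{eq:crit}, using $\sum_m(e_i^{(m)})^2=1-\ell_i$. We get
\[
\E[C_{PE}-1;\cE]\le\frac{(1+\eta)(n-p)+(\kappa_s-1)p}r .
\]
Since $p/n\le\gamma$, the PE bound follows after adjusting $\eta$ and $C$. The RE bound follows from \eqref{eq:crit}, which also shows that the events $C_{PE}-1>11(n-p)/r$ and $C_{RE}-1>11p/r$ coincide on $\cE$. By Markov's inequality, the last assertion fails with probability at most $\eta+(\kappa_s+1+2\eta)/11\le29/99+2\eta$. This is below $0.3$ for small $\eta$. \qed

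\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

We use $\gamma=p/r$, but otherwise the notation is new. For (a), by averaging, it suffices to treat an arbitrary sequence of deterministic $s$-sparse matrices $S$ against one random input.

\emph{Step 1: reduction to a Gram matrix.} Choose $d=p+1$ distinct coordinates uniformly at random. Let $Y=g$ be a standard Gaussian vector supported on them, and let $X$ span the orthogonal complement of $g$ in this coordinate subspace. Since $d^2/n\to0$, we may treat the corresponding columns $y_1,\dots,y_d$ of $S$ as i.i.d. Let $G$ be their Gram matrix. The residual $x=Y-X\beta_S$ minimizes $x^TGx$ subject to $g^Tx=|g|^2$, and $C_{WC}-1=|x-g|^2/|g|^2$.

If $G$ has nullity at least two, then $\rank(SX)<p$. If its kernel is spanned by a unit vector $x_0$, then $C_{WC}=|g|^2/(x_0^Tg)^2$, which tends to infinity in probability. Otherwise $x=\rho G^{-1}g$ for some $\rho>0$, and
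\[
C_{WC}-1\ge\frac{g^Tf(G/\rho)g}{|g|^2},\qquad f(t)=\min\{(1-1/t)^2,16\}.
\]

Let $\nu$ be the expected empirical spectral distribution of $G$. The spectral measure of $G$ at $g/|g|$ is within Kolmogorov distance $O_P(d^{-1/2})$ of the empirical one, by Kolmogorov's maximal inequality for its $\chi^2$ weights. Changing one $y_i$ changes the eigenvalue counting function by at most one, by interlacing. McDiarmid's inequality, with a union bound over the $d$-quantiles of $\nu$, then puts the empirical distribution within $O_P(\sqrt{\log d/d})$ of $\nu$. Since $f$ has bounded variation and $\gamma\ge p^{-1/3}$,
\[
C_{WC}-1\ge\inf_{\rho>0}\int f(t/\rho)\,d\nu(t)-o_P(\gamma).
\]
Rescaling preserves sparsity. So it suffices to prove, for any sequence of laws of i.i.d.\ $s$-sparse vectors $y_i$, that
\begin{equation}\label{eq:goal}
\liminf\ \gamma^{-1}\,\E f(G)_{11}\ge\kappa_s .
\end{equation}
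We may pass to subsequences, and we may assume $\E f(G)_{11}\le3\gamma$.

\emph{Step 2: two columns.} For fixed $\lambda>0$, let $P_\lambda=\lambda(\lambda I+\sum_{i\ge3}y_iy_i^T)^{-1}$. The leading $2\times2$ block of $(G+\lambda I)^{-1}$ is
\begin{equation}\label{eq:block}
\big(\lambda I+[\,y_i^TP_\lambda y_j\,]_{i,j\le2}\big)^{-1}.
\end{equation}
We have $\big((t+\lambda)^{-1}-(1+\lambda)^{-1}\big)^2\le C_\lambda f(t)$, and therefore
\[
\E\|(G+\lambda I)^{-1}-(1+\lambda)^{-1}I\|_F^2\le3C_\lambda\gamma d .
\]
By exchangeability, \eqref{eq:block} tends to $(1+\lambda)^{-1}I$ in probability. Hence $y_1^TP_\lambda y_1\to1$ in probability. For $\lambda=1$, the off-diagonal entry of \eqref{eq:block} has second moment $O(1/r)$. Put $v_i=P_1^{1/2}y_i$ and $K=\E[v_1v_1^T1\{|v_1|^2\le2\}\mid y_3,\dots,y_d]$. The formula for a $2\times2$ inverse gives
\begin{equation}\label{eq:K}
\E\|K\|_F^2=\E\big[(v_1^Tv_2)^2;\ |v_1|^2\le2,\ |v_2|^2\le2\big]=O(1/r).
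\end{equation}

\emph{Step 3: removing frequently used rows.} Fix a small $\zeta>0$, and let $\pi_k=\PP((y_1)_k\ne0)$. The function $L\mapsto\sum_{k:\,r\pi_k\le L}\pi_k$ is nondecreasing and at most $s$. Pass to a subsequence along which it converges at every integer $L$. Then there are a fixed $L\ge1$ and a slowly growing $L'\to\infty$ such that eventually $\sum_{k:\,L<r\pi_k\le L'}\pi_k\le\zeta$.

Call row $k$ \emph{light} if $r\pi_k\le L$, and \emph{heavy} if $r\pi_k>L'$. There are $o(r)$ heavy rows. With probability at least $1-\zeta$, the vector $y_1$ uses only light and heavy rows. Let $\tilde y_i$ be the restriction of $y_i$ to the light rows.

Let $\Pi$ project onto the span of the vectors $P_1^{1/2}\one_k$ with $k$ heavy. By \eqref{eq:K}, $\E\tr(\Pi K)=o(1)$, so $|\Pi v_1|\to0$ in probability. The matrix $P'=P_1^{1/2}(I-\Pi)P_1^{1/2}$ annihilates the heavy coordinate vectors. It satisfies $0\preceq P'\preceq I$ and $\tr(I-P')\le d+o(r)=o(r)$. For vectors using only light and heavy rows,
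\[
y_i^TP_1y_j=\tilde y_i^TP'\tilde y_j+v_i^T\Pi v_j,\qquad
\tilde y_i^T(I-P')\tilde y_i\le|\tilde y_i|^2\sum_{k\in\operatorname{supp}\tilde y_i}(1-P'_{kk})\qquad(i,j\le2).
\]
The last sum has mean at most $(L/r)\,o(r)=o(1)$.

The function $f$ is continuous on $[0,\infty]$. By the Stone--Weierstrass theorem and partial fractions, it is within $\zeta/L$ of a linear combination of $1$ and the functions $(t+\lambda)^{-1}$, with $\lambda$ in a finite set $\Lambda\ni1$. By the preceding estimates, there is a set $\mathcal T\subset\R^r$, depending only on $y_3,\dots,y_d$, with $\PP(y_1\in\mathcal T)\ge1-\zeta-o(1)$ and the following property. Uniformly for $y_1,y_2\in\mathcal T$ and $\lambda\in\Lambda$,
\[
|\tilde y_i|=1+o(1),\qquad y_i^TP_\lambda y_i=1+o(1),\qquad y_1^TP_\lambda y_2=\sigma+o(1),
\]
where $\sigma=\hat y_1^T\hat y_2$ and $\hat y_i=\tilde y_i/|\tilde y_i|$. The last relation passes from $\lambda=1$ to other $\lambda$ by Cauchy--Schwarz, since $P_\lambda-P_1$ is semidefinite. By \eqref{eq:block}, on this event
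\begin{equation}\label{eq:pair}
f(G)_{11}\ge\frac{f(1+\sigma)+f(1-\sigma)}2-\frac{2\zeta}L-o(1)\ge\min\{\sigma^2\kappa(\sigma^2),8\}-\frac{2\zeta}L-o(1).
\end{equation}

\emph{Step 4: a sparse Welch inequality.} Let $\alpha_0+\alpha_1x$ be the tangent to the convex function $\kappa$ at $s^{-2}$. For $s=2$ we have $\alpha_0=8/27$ and $\alpha_1=208/27$. By convexity, $\alpha_0,\alpha_1>0$ and $\alpha_0+\alpha_1\le8$ for all $s\ge2$. So the minimum in \eqref{eq:pair} is at least $\alpha_0\sigma^2+\alpha_1\sigma^4$.

An $s$-sparse unit vector $\hat y$ satisfies $\sum_k\hat y_k^{2m}\ge s^{1-m}$. Conditionally on $y_3,\dots,y_d$, for $m=1,2$,
\[
\E[\sigma^{2m};y_1,y_2\in\mathcal T]=\big|\E[\hat y_1^{\otimes2m};y_1\in\mathcal T]\big|^2\ge\sum_k\big(\E[(\hat y_1)_k^{2m};y_1\in\mathcal T]\big)^2\ge\frac{s^{2-2m}}r\,\PP(y_1\in\mathcal T)^2 .
\]
Let $\mathcal C_i$ be the event that $y_1$ and $y_i$ share a light row. Then $\PP(\mathcal C_i\mid y_1)\le sL/r$, and $\sigma=0$ outside $\mathcal C_2$. Since $\alpha_0+\alpha_1s^{-2}=\kappa_s$, \eqref{eq:pair} and Jensen's inequality give
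\[
\E[f(G)_{11};\mathcal C_2]\ge\frac{\kappa_s(1-\zeta)^2-2s\zeta-o(1)}r .
\]
Let $N=\sum_{i\ge2}1_{\mathcal C_i}$. Then $1\ge N-N(N-1)$ and $\E N(N-1)\le(sL\gamma)^2$. Since $0\le f(G)_{11}\le16$,
\[
\E f(G)_{11}\ge p\,\E[f(G)_{11};\mathcal C_2]-16(sL\gamma)^2\ge\big(\kappa_s(1-\zeta)^2-2s\zeta-o(1)\big)\gamma .
\]
As $\zeta$ is arbitrary, this proves \eqref{eq:goal} and part (a).

\emph{Part (b).} Let $H$ project onto the row space of $S$. Let $X=U$ consist of the $p$ coordinate vectors with the smallest values of $\E H_{ii}$, so that $\E\|HU\|_F^2\le pr/n$. On $\cE$,
\[
p=\tr(A^\dagger SHU)\le\|A^\dagger S\|_F\,\|HU\|_F=(p\,C_{PE})^{1/2}\|HU\|_F .
\]
Take expectations over $\cE$ and apply Cauchy--Schwarz. \qed

\end{document}
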